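\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Mh}{\hat{M}}
\newcommand{\Ms}{M^{\ast}}
\newcommand{\Pb}{\bar{\Phi}}

\begin{document}

\title{The Minimal Coverage Probability of the Hansen--Lunde--Nason
Model Confidence Set Tends to Zero as the Number of Models Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\citet{LPK19} showed that the model confidence set (MCS) of \citet{Li19} has
minimal coverage probability converging to zero when it is built on a
consistent model selection procedure. They asked whether conservative
procedures fare better, and they pointed to growing dimension as a setting
worth studying. We take up both points for the best-known MCS, that of
\citet{HLN11}, which rests on tests of fixed level and so escapes their
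argument. For each of its two standard versions, and at every nominal level,
we show that the coverage probability, minimized over the means and
covariances of the losses, converges to zero as the number of candidate models
grows. The version based on the range statistic can even retain nothing but
the worst models. We also show how to repair that version for any number of
models. [We work with Gaussian losses and a known covariance matrix.
Proposition~\ref{p3} carries the loss of coverage over to the feasible
procedure in linear regression. Our examples need a very large number of
models.]

Let us first recall the procedure. There are $m\geq2$ models, and their
(scaled) average losses form a vector $X\sim N(\mu,\Sigma)$ with $\Sigma$
positive definite. The target is the set
$\Ms=\{i:\mu_i=\min_j\mu_j\}$ of best models. For $i\neq j$ put
$\sigma_{ij}=\mathrm{sd}(X_i-X_j)$ and $t_{ij}=(X_i-X_j)/\sigma_{ij}$. For a
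set $M$ of at least two models and $i\in M$, the \emph{max rule} and the
\emph{range rule} use, respectively,
\[
t_i(M)=\frac{X_i-\bar X_M}{\mathrm{sd}(X_i-\bar X_M)}
\qquad\text{and}\qquad
t_i(M)=\max_{j\in M\setminus\{i\}}t_{ij},
\]
where $\bar X_M$ is the average of $X_j$ over $j\in M$. In either case
$c_\alpha(M)$ denotes the $(1-\alpha)$-quantile of $\max_{i\in M}t_i(M)$ under
$\mu=0$. One starts with $M=\{1,\dots,m\}$. As long as $|M|\geq2$ and
$\max_{i\in M}t_i(M)>c_\alpha(M)$, a maximizing model is removed from $M$. The
set that remains is the MCS $\Mh$. We write $\Phi$ for the standard normal
distribution function, $\Pb=1-\Phi$, and $z_\alpha=\Pb^{-1}(\alpha)$.

\citet{HLN11} support the claim $P(\Ms\subseteq\Mh)\geq1-\alpha$ in two ways.
Their Theorem~1 establishes it in fixed-parameter asymptotics, which here
corresponds to $\mu=\sqrt n\mu^{(0)}$ with $n\to\infty$. Their Theorem~2
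asserts it in finite samples, provided that
\begin{equation}
P(\text{the test rejects at $M$ and the model removed belongs to }\Ms)
\leq\alpha. \label{coh}
\end{equation}
This condition is the purpose of their notion of coherency. Both rules do
satisfy (\ref{coh}) for every fixed $M$, because for $i\in\Ms$ the statistic
$t_i(M)$ cannot decrease when $X$ is replaced by $X-\mu$. The sets visited by
the procedure are random, however. The results below show that the
finite-sample assertion is false if (\ref{coh}) is read as a condition on
fixed sets. [If it is read as a condition on the random set at which a best
model first comes up for removal, then neither rule satisfies it in general.]

Confidence sets for the best population go back to \citet{Gup65}; see
\citet{FG94} for stepwise versions. It is known from the study of directional
errors that the behavior of stepwise tests at nearly true hypotheses can be
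delicate \citep{Sha80,Fin99}. Uniformly valid sets that are constructed
differently from $\Mh$ are given by \citet{MRSW24} and \citet{KR25}. We know
of no published result showing that the coverage probability of $\Mh$ can
approach zero. For $\alpha<1/2$ this cannot happen with $m$ fixed: all
critical values are at least $z_\alpha$, and all centered statistics are
bounded by the norm of one standard normal $m$-vector, so the coverage
probability is at least $P(\chi^2_m\leq z_\alpha^2)$. We thus let $m$ grow,
and begin with the max rule.

\begin{proposition}
\label{p1} Let $\Mh$ be obtained from the max rule with $\alpha\in(0,1)$. For
every sufficiently large $m$ there are $\mu$ and a positive definite $\Sigma$
such that $\Ms$ consists of a single model and
\[
P(\Ms\subseteq\Mh)\leq\exp\{-\alpha(\log m)^{1/3}/60\}.
\]
\end{proposition}

\begin{proof}
Put $K=\lfloor(m-1)/3\rfloor$. For $k\geq0$ define $c_k>0$ by
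$(2\Phi(c_k)-1)^{k+1}=1-\alpha$. This is the $(1-\alpha)$-quantile of the
largest absolute value of $k+1$ independent standard normals. It increases
with $k$, and $c_K\sim(2\log m)^{1/2}$. Set
\[
A=c_K^{1/3},\qquad \eta=2A/c_K,\qquad a_k=(1-\eta)c_k+A .
\]
For large $m$ we have $\eta<1$, so that $a_k$ is positive and increasing,
while $a_k-c_k$ is decreasing.

Let $W,Z_1,\dots,Z_K,\xi_1,\dots,\xi_m$ be independent standard normals, and
let $h>0$. For each $k=1,\dots,K$ introduce two models $k^{+},k^{-}$ of
\emph{order} $2k-1$ and one model $k^{\circ}$ of order $2k$, with losses
\[
h^{2K+1}\pm h^{2k-1}Z_k\qquad\text{and}\qquad h^{2k}(a_k+W),
\]
respectively. The remaining $m-3K\geq1$ models have order $2K+1$. One of them
has loss $0$, and any others have loss $h^{2K+1}$. Finally, add
$h^{2K+1}\xi_i$ to the $i$-th loss, for every $i$. Then $\Sigma$ is positive
definite, and the model with mean $0$ is the only best one. We keep $m$ fixed
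and let $h\to0$. Below, $O(h^r)$ stands for an affine function of the normal
variables whose coefficients are $O(h^r)$.

Let $M_k$ contain all models except $1^{\circ},\dots,(k-1)^{\circ}$. The terms
in $Z_1,\dots,Z_K$ cancel in the average, so
$\bar X_{M_k}=h^{2k}(a_k+W)/|M_k|+O(h^{2k+1})$. Hence
\begin{equation}
t_i(M_k)\to
\begin{cases}
\pm Z_l & \text{if } i=l^{\pm},\ l\leq k,\\
a_k+W & \text{if } i=k^{\circ},\\
-(a_k+W) & \text{if $i$ has order above $2k$.}
\end{cases} \label{lim1}
\end{equation}
The same computation for the centered losses gives $c_\alpha(M_k)\to c_k$.
Next, let $s$ be a sign. Let $M$ arise from $M_k$ by deleting $k^{s}$ and
possibly some models of order above $2k-1$, but not the best model. Then
$\bar X_M=-sh^{2k-1}Z_k/|M|+O(h^{2k})$, so that
\begin{equation}
t_i(M)\to
\begin{cases}
\pm Z_l & \text{if } i=l^{\pm},\ l<k,\\
-sZ_k & \text{if } i=k^{-s},\\
sZ_k & \text{if $i$ has order above $2k-1$,}
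\end{cases} \label{lim2}
\end{equation}
and $c_\alpha(M)\to c_{k-1}$.

Let $E$ be the event that $|Z_k|>a_k+W>c_k$ for some $k\leq K$. On $E$,
consider the smallest such $k$. By the two monotonicity properties of $a_k$ we
have, outside a null set,
\[
a_j+W>\max\{c_j,|Z_1|,\dots,|Z_j|\}\quad\text{for all } j<k,
\]
and therefore also $|Z_k|>|Z_l|$ for all $l<k$. For all small $h$,
(\ref{lim1}) now shows that the procedure removes
$1^{\circ},\dots,(k-1)^{\circ}$ in turn, and then $k^s$ with $s$ the sign of
$Z_k$. By (\ref{lim2}) and $|Z_k|>c_{k-1}$, it goes on removing models of
order above $2k-1$ as long as the best model is present. The best model is
thus removed, and Fatou's lemma gives
$\limsup_{h\to0}P(\Ms\subseteq\Mh)\leq P(E^c)$.

To bound $P(E^c)$, condition on a value of $W$ with $|W|\leq A/2$, and put
$u=(A+W)/\eta$. Then $c_K/4\leq u\leq3c_K/4$ and $a_k+W=c_k+\eta(u-c_k)$. For
large $m$ the set $I=\{k:u-1/(2A)\leq c_k<u\}$ is contained in
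$\{1,\dots,K\}$, and for $k\in I$ we have $c_k<a_k+W\leq c_k+1/c_K$. The
normal hazard rate satisfies
\begin{equation}
x\leq-(\log\Pb)'(x)\leq x+1\qquad(x\geq0). \label{haz}
\end{equation}
For large $m$ and $k\in I$ it follows that
\[
P(|Z_k|>a_k+W\mid W)\geq2e^{-2}\Pb(c_k)\geq e^{-2}\alpha/(k+1).
\]
Moreover, $c_k<x$ is equivalent to $k+1<N(x)$, where
$N(x)=\log(1-\alpha)/\log(1-2\Pb(x))$, and $N(x)\Pb(x)$ has a positive limit
as $x\to\infty$. Uniformly in $|W|\leq A/2$ we thus obtain, using (\ref{haz})
again,
\[
\sum_{k\in I}\frac1{k+1}=\log\frac{\Pb(u-1/(2A))}{\Pb(u)}+o(1)
\geq\frac{c_K}{8A}-1=\frac{A^2}{8}-1 .
\]
Since the $Z_k$ are independent,
\[
P(E^c)\leq e^{-A^2/8}+\exp\{-e^{-2}\alpha(A^2/8-1)\}.
\]
We have $8e^2<60$ and $A^2\sim(2\log m)^{1/3}$. For large $m$ the right-hand
side is therefore strictly smaller than the asserted bound, and it remains to
choose $h$ small.
\end{proof}

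This proof exploits the fact that the critical values of the max rule can
increase when a model is removed, so that the procedure ends up testing
repeatedly. The importance of monotone critical values in stepwise testing is
stressed by \citet{RW05}. The range rule does have monotone critical values,
and one might hope that it is safe.

Except in Proposition~\ref{p3}, $c_\alpha$ refers to the range rule from now
on. Put $\zeta_{ij}=t_{ij}-E(t_{ij})$, and let $R_M$ be the largest
$|\zeta_{ij}|$ over distinct $i,j\in M$. Then $c_\alpha(M)$ is the
$(1-\alpha)$-quantile of $R_M$. For a singleton $M$ we set $R_M=0$ and
$c_\alpha(M)=z_{\alpha/2}$, which preserves monotonicity in $M$. Let
\[
T_i=\max\Big\{0,\ \max_{j\neq i}t_{ij}\Big\},
\]
where $j$ ranges over \emph{all} models. The following lemma uses only the
triangle inequality for $\sigma_{ij}$. [Related properties of the range rule
are used for computational purposes by \citet{Bar15}.]

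\begin{lemma}
\label{l1} The following holds for every value of $X$.

(a) If $T_i=t_{ij}>0$, then $T_j\leq T_i$.

(b) If the range rule is run with arbitrary positive critical values $c(M)$,
then $T_i\leq c(\Mh)$ for every $i\in\Mh$. If $\Mh=\{i\}$, then $T_i=0$.
\end{lemma}

\begin{proof}
(a) If $t_{jk}>T_i$, then
$X_i-X_k>T_i(\sigma_{ij}+\sigma_{jk})$. This forces $k\neq i$ and
$t_{ik}>T_i$, which is impossible.

(b) It suffices to show that at every stage $M$, each $i\in M$ with $T_i>0$
has some $j\in M$ with $t_{ij}=T_i$. This is true at the start. Suppose that
such a $j$ is removed while $i$ stays. As $j$ is a maximizing model, there is
$k\in M\setminus\{j\}$ with $t_{jk}\geq t_{ij}=T_i$. Hence
$X_i-X_k\geq T_i(\sigma_{ij}+\sigma_{jk})$, so $k\neq i$ and $t_{ik}=T_i$.
Thus $k$ can take the place of $j$.
\end{proof}

Our main result shows that the range rule fails as well. It does so at a
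polynomial rate, even if the critical values are slightly inflated and the
nominal level is allowed to shrink with $m$.

\begin{proposition}
\label{p2} There are universal constants $\gamma>0$, $C$ and $m_0$ with the
following property. Let $m\geq m_0$, and let $\Mh$ be obtained from the range
rule with critical values $\kappa c_\alpha(M)$, where $m^{-\gamma}\leq\alpha<1$
and $1\leq\kappa\leq1.01$.

(a) There are $\mu$ with distinct coordinates and a positive definite $\Sigma$
such that, with probability at least $1-m^{-\gamma}$, every model in $\Mh$ is
among the $m^{1-\gamma}$ models with the largest expected loss. In particular,
the unique best model is covered with probability at most $m^{-\gamma}$.

(b) There are $\mu$ (with several best models) and a positive definite
$\Sigma$ satisfying $\max_{i\neq j}\sigma_{ij}\leq C\min_{i\neq j}\sigma_{ij}$
such that $P(\Ms\subseteq\Mh)\leq m^{-\gamma}$.
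\end{proposition}

\begin{proof}
(a) Put $\nu=\lfloor m/2\rfloor$, $B=(2\log\nu)^{1/2}$, $\delta=10^{-3}$ and
$\gamma=10^{-9}$. All inequalities below are for large $m$. We repeatedly use
the bound $2\Pb(xB)\leq\nu^{-x^2}$ for $x\geq0$. Let
$W,Z_1,\dots,Z_\nu,\xi_1,\dots,\xi_m$ be independent standard normals, and set
\[
U_k=1+110W-11Z_k,\qquad V_k=1+1.8B+100W-12Z_k .
\]
There is one model in \emph{layer} $0$, with loss $0$. Layer $k=1,\dots,\nu$
consists of two models $u_k$ and $v_k$, with losses $\nu^kU_k$ and $\nu^kV_k$.
We omit $v_\nu$ if $m$ is even. Finally, we add $\xi_i/\nu$ to the $i$-th
loss, which makes $\Sigma$ positive definite. The means are distinct, and they
increase from layer to layer because $1+1.8B<\nu$.

Let $G$ be the event that
\[
10|W|\leq\delta B,\qquad\max_k|Z_k|\leq(1+\delta)B,\qquad\max_i|\xi_i|\leq2B .
\]
Then $P(G^c)\leq\nu^{-\delta^2/100}+\nu^{-2\delta}+m\nu^{-4}=o(m^{-\gamma})$.
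After division by $\nu^k$, the $\xi$-terms and the losses in layers below $k$
are $O(B/\nu)$ on $G$ and have standard deviations $O(1/\nu)$. The variances
of $V_k-U_k$, $U_k$ and $V_k$ are $101$, $121\cdot101$ and $10144$. On $G$ we
therefore have, uniformly in $k$ and in the models $i$ in layers below $k$,
\begin{align}
\sqrt{101}\,t_{v_ku_k}&=1.8B-Z_k-10W+O(1), \label{vu}\\
\sqrt{101}\,t_{iu_k}&=Z_k-10W+O(1), \label{iu}\\
\sqrt{101}\,t_{iv_k}&=\rho\,(1.2Z_k-10W-0.18B)+O(1), \label{iv}
\end{align}
where $\rho=(10100/10144)^{1/2}\in(0.9978,1)$. Up to the order of the two
indices, these formulas cover all pairs of models. They hold for the centered
statistics $\zeta$ if the terms in $B$ are omitted.

We first bound the critical values. Fix a nonrandom set $M$ with $|M|\geq2$,
and put $J(M)=\{k:v_k\in M\}$. By (\ref{vu})--(\ref{iv}), on $G$,
\begin{equation}
\sqrt{101}\,R_M\leq\max\Big\{(1+\delta)B,\ 1.2\max_{k\in J(M)}|Z_k|\Big\}
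+\delta B+O(1). \label{RM}
\end{equation}
On $G$ the right-hand side is at most $1.203B$. If $|J(M)|\leq\nu^{0.69}$,
then
\[
P\Big(1.2\max_{k\in J(M)}|Z_k|>B\Big)\leq\nu^{0.69-1/1.44}=o(m^{-\gamma}),
\]
and outside this event the bound improves to $1.003B$. Since
$\alpha\geq m^{-\gamma}$ and $\kappa\leq1.01$, we conclude that
\begin{equation}
\sqrt{101}\,\kappa c_\alpha(M)\leq
\begin{cases}
1.216B&\text{for every }M,\\
1.014B&\text{for every $M$ with }|J(M)|\leq\nu^{0.69}.
\end{cases} \label{crit}
\end{equation}
These are statements about a nonrandom function of $M$, so they may be applied
to $M=\Mh$. [If $\Mh$ is a singleton, the consequences drawn from them below
hold by the last claim of Lemma~\ref{l1}(b).]

Now consider the data. If $v_k\in\Mh$, then Lemma~\ref{l1}(b) and the first
line of (\ref{crit}) give $\sqrt{101}\,t_{v_ku_k}\leq1.216B$. On $G$ this
implies $Z_k\geq0.58B$, by (\ref{vu}). The expected number of indices with
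$Z_k\geq0.58B$ is at most $\nu^{1-0.58^2}\leq\nu^{0.67}$. By Markov's
inequality there are at most $\nu^{0.69}$ of them, except with probability at
most $\nu^{-0.02}$. The second line of (\ref{crit}) then applies to $\Mh$. So,
except with probability $o(m^{-\gamma})$, the event $G$ occurs and
\begin{equation}
\sqrt{101}\,T_i\leq1.014B\qquad\text{for all }i\in\Mh. \label{surv}
\end{equation}

On the other hand, suppose that $G$ occurs and that $Z_k\geq(1-\delta)B$ for
some $k<\nu$. By (\ref{iv}), every model $i$ in a layer below $k$ satisfies
\[
\sqrt{101}\,T_i\geq0.9978\,(1.1988-0.001-0.18)B-O(1)>1.015B ,
\]
and so (\ref{surv}) excludes it from $\Mh$. We have
$P(Z_k\geq(1-\delta)B)\geq\nu^{-0.9985}$. Hence such a $k$ exists among the
$\lceil\nu^{0.999}\rceil$ largest indices below $\nu$, except with probability
at most $\exp(-\nu^{0.0005})$. In that case $\Mh$ contains only models among
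the $2\nu^{0.999}+4\leq m^{1-\gamma}$ worst ones.

(b) We place the pairs $(U_k,V_k)$ side by side instead of rescaling them. Put
$\nu=\lceil m/3\rceil$ and $r=\lfloor(\log\nu)/200\rfloor$, and define $B$,
$U_k$, $V_k$ as before. By comparison of volumes, a maximal $1000$-separated
subset of a ball of radius $1000e^{400}$ in $\mathbb R^r$ has at least
$e^{400r}\geq\nu$ points. Let $y_1,\dots,y_\nu$ be distinct points of this
subset, and let $H\sim N(0,I_r)$ be independent of everything else. Group $k$
consists of three models $o_k,u_k,v_k$ with losses
\[
y_k'H+1,\qquad y_k'H+U_k,\qquad y_k'H+V_k .
\]
We omit $v_\nu$, or both $v_\nu$ and $u_\nu$, if this is needed to obtain $m$
models. Again we add $\xi_i/\nu$ to the $i$-th loss. All $\sigma_{ij}$ now lie
between $10$ and a universal constant, and every $o_k$ belongs to $\Ms$.

Add the condition $\|H\|\leq0.07B$ to the definition of $G$. Since
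$\sqrt r\leq0.05B$, Gaussian concentration shows that this condition fails
with probability at most $\nu^{-0.0004}$. Within a group,
(\ref{vu})--(\ref{iv}) hold with $i=o_k$. For $i$ and $j$ in different groups
$k$ and $l$ we have $\sigma_{ij}\geq\|y_k-y_l\|\geq1000$, and so, on $G$,
\[
\sqrt{101}\,|\zeta_{ij}|\leq\sqrt{101}\,
\Big(\|H\|+\frac{110|W|+24(1+\delta)B}{1000}\Big)+O(1)\leq B .
\]
Thus (\ref{RM}) remains true, and (\ref{crit}) and (\ref{surv}) follow as in
Part (a). The last paragraph of that proof now shows that some $o_k$ is
excluded from $\Mh$, except with probability $o(m^{-\gamma})$.
\end{proof}

The mechanism is a selection effect. The inferior model $v_k$ is usually
removed, and rightly so, because it loses against $u_k$. But the comparison of
a best model with $v_k$ is more sensitive to $Z_k$ than its comparison with
$u_k$. The few $v_k$ that survive are those that chance has favored, while the
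critical value treats them as if they had been chosen in advance. The most
favored ones then eliminate a best model.

Proposition~\ref{p2} also determines how far the nominal level of the range
rule would have to be lowered. A best model can be removed only if some
$|\zeta_{ij}|$ exceeds $z_{\alpha/2}$, so the probability of non-coverage is
at most $m(m-1)\alpha/2$. To guarantee a given coverage probability over all
$\mu$ and $\Sigma$, it is thus necessary and sufficient that $\alpha$ decrease
like a suitable power of $m$. Up to the exponent, this is a Bonferroni
correction.

None of this depends on knowing $\Sigma$ or on exactly Gaussian losses. To
obtain a statement of the same form as Proposition~2 of \citet{LPK19},
consider $n$ independent observations from the regression model
\[
Y_t=w_t'\theta+\varepsilon_t,\qquad w_t\sim N(0,\Sigma),\qquad
\varepsilon_t\sim N(0,\sigma^2),
\]
where $\theta\in\mathbb R^m$ and $\varepsilon_t$ is independent of $w_t$. The
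$i$-th candidate forecasts $Y_t$ by $w_{ti}$ and incurs the loss
$(Y_t-w_{ti})^2$. Let $\Ms(\theta)$ be the set of candidates with the smallest
expected loss. Let $\Mh_n$ be computed from $\sqrt n$ times the average
losses, with estimated standard deviations and critical values. We assume only
that these estimates are consistent at every fixed $(\theta,\sigma^2)$ for the
values determined by the covariance matrix of the losses. [This holds, e.g.,
for the sample covariance matrix together with the usual centered bootstrap.]

\begin{proposition}
\label{p3} Consider either rule, and let $\alpha\in(0,1)$ and $\epsilon>0$.
For every sufficiently large $m$ there are a positive definite $\Sigma$ and
$\sigma^2>0$, not depending on $n$, such that under the consistency assumption
just made
\[
\limsup_{n\to\infty}\ \inf_{\theta\in\mathbb R^m}
P_{n,\theta,\sigma^2}\big(\Ms(\theta)\cap\Mh_n\neq\emptyset\big)\leq\epsilon .
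\]
\end{proposition}

\begin{proof}
By Proposition~\ref{p1} or \ref{p2}(a), choose $(\mu,\Sigma)$ with a unique
best model that is covered with probability less than $\epsilon/2$. When the
covariance matrix is positive definite, almost surely no two of the statistics
$t_i(M)$, $i\in M$, coincide and none equals $c_\alpha(M)$. The output of the
procedure is then locally constant as a function of the losses, the standard
deviations and the critical values. In particular, the Gaussian coverage
probability is continuous in the covariance matrix.

Let $v$ be the diagonal of $\Sigma$, and put
$\theta^{(0)}=\Sigma^{-1}v/2$ and
$\theta^{(n)}=\theta^{(0)}-\sigma\Sigma^{-1}\mu/\sqrt n$. Subtracting $Y_t^2$
from all losses and dividing by $2\sigma$ leaves the standardized statistics
unchanged. It turns the $i$-th loss into
\[
-w_{ti}\varepsilon_t/\sigma+(w_{ti}^2/2-w_{ti}w_t'\theta)/\sigma .
\]
Under $\theta^{(n)}$ this has mean $\mu_i/\sqrt n$, so
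$\Ms(\theta^{(n)})=\Ms$. The two terms are uncorrelated, and the covariance
matrix of the transformed losses converges to $\Sigma+\sigma^{-2}\Xi$, where
$\Xi$ is nonnegative definite and does not depend on $\sigma$. By the
Lindeberg central limit theorem, $\sqrt n$ times their average converges in
distribution to $N(\mu,\Sigma+\sigma^{-2}\Xi)$. The measures
$P_{n,\theta^{(n)},\sigma^2}$ are contiguous to
$P_{n,\theta^{(0)},\sigma^2}$, so the estimates remain consistent. By the
continuous mapping theorem, the coverage probability under $\theta^{(n)}$
converges to the Gaussian one at $(\mu,\Sigma+\sigma^{-2}\Xi)$. This is at
most $\epsilon$ if $\sigma$ is large.
\end{proof}

Much of the appeal of the MCS lies in its critical values, which take no
account of the models already discarded. Proposition~\ref{p2} might suggest
that this feature is incompatible with uniform validity. It is not: the
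critical values of the range rule are too small by at most a constant factor,
however many models there are. Moreover, the factor is needed only in a
preliminary run that decides which models enter the critical value. Such
two-step constructions go back to \citet{FP95} and \citet{RSW14}, and the
proof borrows the fixed-point and peeling arguments of empirical risk
minimization \citep[cf.][]{Kol06}.

\begin{proposition}
\label{p4} Let $X\sim N(\mu,\Sigma)$, with arbitrary $m$, $\mu$ and positive
definite $\Sigma$. Let $0<\beta\leq0.1$, and let $M^{+}$ be the output of the
range rule with critical values $10\,c_\beta(M)$.

(a) We have $P(\Ms\subseteq M^{+})\geq1-\beta$.

(b) For every $\alpha\in(0,1)$, the set
$\tilde M=\{i:T_i\leq c_\alpha(M^{+})\}$ satisfies
$P(\Ms\subseteq\tilde M)\geq1-\alpha-\beta$.
\end{proposition}

\begin{proof}
(a) Let $D_i$ be defined like $T_i$, with $\mu$ in place of $X$. The nonrandom
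sets $S(x)=\{i:D_i\leq x\}$, $x\geq0$, increase with $x$ and contain $\Ms$.
Put
\[
q=\sup\{x>0:c_\beta(S(5x))\geq x\},\qquad S=S(5q).
\]
Since $c_\beta$ is monotone, bounded, and at least $z_{\beta/2}$, we have
$1.64\leq q<\infty$ and $c_\beta(S)\geq q$. Also, $c_\beta(S(5x))<x$ for
$x>q$.

Each $R_M$ is a $1$-Lipschitz function of a standard normal vector, and
$P(R_M\leq c_\beta(M))\geq1-\beta$. The Gaussian isoperimetric inequality
\citep{Bor75} and (\ref{haz}) thus give, for $x\geq0$,
\[
P(R_M>c_\beta(M)+x)\leq\Pb(z_\beta+x)\leq\beta\exp(-z_\beta x-x^2/2).
\]
Let $F$ be the event that $R_{S(5q+5l)}\leq q+1.5\,l$ for all integers
$l\geq1$. Taking $x=l/2$ and using $z_\beta\geq1.28$, we get
$P(F^c)\leq\beta\sum_{l\geq1}e^{-0.76l}\leq\beta$. For $y\geq0$, the choice
$l=\lfloor y/5\rfloor+1$ shows that on $F$
\begin{equation}
|\zeta_{ij}|\leq q+1.5+0.3y\qquad\text{whenever }\max(D_i,D_j)\leq5q+y .
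\label{peel}
\end{equation}

Suppose that $F$ occurs, and let $i\in S$ satisfy $T_i=t_{ij}>0$. Put
$y=\max(0,D_j-5q)$. By (\ref{peel}),
\begin{equation}
T_i\leq D_i+q+1.5+0.3y. \label{up}
\end{equation}
If $y>0$, choose $k$ with $E(t_{jk})=D_j$. Lemma~\ref{l1}(a), applied to
$\mu$, gives $D_k\leq D_j$. Applied to $X$, it gives $T_j\leq T_i$. Hence, by
(\ref{peel}),
\begin{equation}
T_i\geq t_{jk}\geq5q+y-(q+1.5+0.3y). \label{low}
\end{equation}
Since $D_i\leq5q$, (\ref{up}) and (\ref{low}) imply $y\leq5(q+1.5)$. This
bound is trivial if $y=0$. In both cases (\ref{up}) yields
$T_i\leq7.5q+3.75\leq10q$. As long as the current set $M$ contains $S$, its
critical value is at least $10\,c_\beta(S)\geq10q$, and so no member of $S$
can be removed. Thus $\Ms\subseteq S\subseteq M^{+}$ on $F$.

(b) If $i\in\Ms$ in the preceding argument, then $D_i=0$. For $y>0$,
(\ref{up}) and (\ref{low}) would give $3q+0.4y\leq3$, which is impossible.
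Hence $j\in S$, and $T_i=t_{ij}\leq\zeta_{ij}\leq R_S$. On the event
$F\cap\{R_S\leq c_\alpha(S)\}$ we therefore have
$T_i\leq c_\alpha(S)\leq c_\alpha(M^{+})$ for all $i\in\Ms$. Because $S$ is
nonrandom, this event has probability at least $1-\alpha-\beta$.
\end{proof}

The set $\tilde M$ keeps the fixed-parameter properties that motivate the MCS.
If $\mu=\sqrt n\mu^{(0)}$ with $m$ and $\Sigma$ fixed, then $T_i$ diverges for
every $i\notin\Ms$. By Lemma~\ref{l1}(b), with probability tending to one both
$M^{+}$ and $\tilde M$ are contained in $\Ms$, and the critical value used by
$\tilde M$ is at most $c_\alpha(\Ms)$. The latter is the value with which the
original procedure tests $\Ms$.

Taken together, these results show that avoiding consistent model selection
does not protect a model confidence set from the failure described by
\citet{LPK19}. Several questions remain open. The proof of
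Proposition~\ref{p2} gives only $\gamma=10^{-9}$ and an enormous $C$, and the
rate in Proposition~\ref{p1} is slow. Our results therefore rule out any
guarantee that is uniform in $m$, but they do not show severe undercoverage
for the numbers of models common in applications. The examples with a unique
best model use variances of very different sizes, and we do not know whether
this is necessary. Finally, for $\alpha\leq0.1$, Propositions~\ref{p2} and
\ref{p4} place the smallest multiplier that makes the range rule valid for all
$m$, $\mu$ and $\Sigma$ between $1.01$ and $10$. Its exact value is unknown.

\end{document}
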